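# Fundamental Limits of Invisible Flow Tracing in a Crowd

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice can delay the packets of $M$ Poisson flows of rate $\lambda$ as they enter a network of parallel, stationary $M/M/1$ queues with service rate $\mu$. A random set of $m$ flows are targets. Bob, who shares a secret key with Alice, must point to the output link of each target after watching for a time $T$. The warden Willie, who watches all $M$ inputs, must not notice. Earlier work treats the other flows as cover against Willie. They are also a crowd that Bob has to search, and we ask which effect wins.

We determine, up to its boundary, the region of exponents of $m$, $M$ and the size of Bob's crowd for which tracing is possible. The converse is strong and covers all schemes, provided Bob misses each non-target independently with probability at least $1/T$. This proviso is not needed if Alice ignores the non-targets. When Bob sees almost the whole network, the threshold of $(\log M)/T$ for tracing a single target is $\max\{\lambda,\lambda\log(\mu/\lambda)\}$. At loads above $1/e$ the threshold is therefore $\lambda$, and the exponent of the number of traceable targets rises to $\mu/(2e)$ and then falls to zero as the crowd grows. When Bob sees only the targets, the known exponent is optimal at loads up to $1/e$, while at higher loads its ceiling $\lambda\log(\mu/\lambda)$ can be raised to $\mu/e$.

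## I. Introduction

An anonymity network protects a user by placing her traffic among that of many others. Encryption hides which output carries which input, but packet timings partly survive the trip. It is therefore important to know how large a crowd must be before timing attacks fail.

Active attacks write a secret pattern into the timings of a flow and look for it at the exits. RAINBOW [3] and SWIRL [4] use such a pattern to mark a flow, and TagIt [5] uses it to carry an identifier. In a large network almost every candidate pair of flows is a false match, and recent experiments on flow correlation in Tor account for this low base rate explicitly [6].

Soltani, Goeckel, Towsley and Houmansadr [1], [2] gave fingerprinting schemes with provable invisibility for Poisson flows and parallel $M/M/1$ queues. Their largest gain arises when Alice marks only a secret subset of her $M$ flows. With $C=\lambda\log(\mu/\lambda)$, she can then mark about $\min\{\sqrt M,e^{CT}\}$ of them [1, Theorem 2]. They obtain the same number when Bob also sees unmarked flows [1, Theorem 4.2]. These are achievability results, and in both a larger crowd never hurts Alice and Bob.

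The second result asks only that each unmarked flow be rejected with probability tending to one. If Bob sees very many such flows, false matches can still outnumber true ones. This leads to the following question: if Bob must actually find each target, how many targets can be traced invisibly, and is there a crowd so large that not even one can? Our contributions are:

- We find the region of achievable exponents, up to its boundary, for identical unshared queues (Theorems 1 and 2). The optimal scheme slows each target by a constant factor and hides it among the flows that are slow by chance.
- The converse allows Alice to delay any flow and to know the future, and it allows Bob to decode all flows jointly. For this generality we assume that Bob misses each non-target with probability at least $1/T$.
- When Bob sees only the targets, the exponent of [1] is optimal at every crowd size if and only if $\lambda\le\mu/e$ (Theorem 3.1). When he sees almost all flows, tracing ends at $\log M\approx\max\{\lambda,C\}T$ (Theorem 3.2).
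- On any fixed route of stable shared exponential queues, a target can be traced in a crowd of $e^{\xi T}$ flows for every $\xi\in(0,\lambda)$, however small the timing capacity of the route is (Theorem 4).

Several ingredients come from earlier work. The timing capacity $r\log(\mu/r)$ at packet rate $r$, and its derivation from Burke's theorem, are due to Anantharam and Verdú [7]. Its maximum under a packet budget, which is the ceiling in Theorem 3.1, is studied without a warden by Feng, Gong and Zhang [8]. Our decoder is of the kind analyzed by Sundaresan and Verdú [9]. The sum of an information and a divergence, which governs Bob's search, appears in the asynchronous channel of Chandar, Tchamkerten and Tse [10]. Hiding a transmission among many time slots is studied in [11], [12]. Our invisibility calculation and our test that counts slow flows follow the theory of sparse mixture detection [13], [14]. Matching without an encoder or a warden is studied in [15].

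The main new work lies in the converse. Alice might use some flows to describe others to Bob, or disturb the flows that resemble a target, so the crowd cannot be treated as independent noise.

Section II gives the model. Sections III and IV prove achievability and the converse. Section V solves two scenarios in closed form, and Section VI treats shared queues in tandem. Sections VII to IX contain the discussion, future work and the conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

We identify a flow with its counting function on $[0,T]$. Alice receives independent Poisson flows $a_1,\dots,a_M$ of rate $\lambda$ and releases flows $x_1,\dots,x_M$. She can only hold packets and release them in order, so $x_i(t)\le a_i(t)$ for all $t$. Willie observes $x_1,\dots,x_M$.

Each $x_i$ passes through its own First In First Out (FIFO) queue with exponential service of rate $\mu>\lambda$, and leaves as $y_i$. This is Setting 2 of [1] with equal service rates. The queues are independent and start in equilibrium, so the initial content $q$ of a queue satisfies $\mathbb P(q=n)=(1-\lambda/\mu)(\lambda/\mu)^n$. No party observes the initial contents or the service times.

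The set $S$ of *targets* is a uniformly random subset of $m$ input links, independent of the traffic and the network. Alice and Bob know $S$. They also share a random key of unrestricted size, independent of the traffic and the network. Willie knows their scheme, but neither $S$ nor the key.

Bob observes the following flows, presented in uniformly random order:

- the outputs of all targets;
- the output of each non-target, independently with probability $p$, where Alice does not know which ones are observed;
- $N_0$ independent Poisson *outside flows* of rate $\lambda$, which have not passed through Alice.

For each target, Bob names one of the observed flows. We measure his crowd by $N=pM+N_0$.

A *scheme* consists of Alice's release rule and Bob's naming rule. Alice may delay any flow, and her rule may depend on all of $a_1,\dots,a_M$, even non-causally. We say that she *ignores the non-targets* if she forwards them without delay and her treatment of the targets does not depend on them.

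### B. Definitions

Willie tests $H_0$ (Alice forwards all packets without delay) against $H_1$ (Alice runs the scheme). Let $\mathbb P_e^{(w)}$ be the least error probability he can attain with equal priors. Then $1-2\mathbb P_e^{(w)}$ is the total variation distance between the two laws of his observations.

**Definition 1.** (Invisibility) A scheme is *invisible* if $\mathbb P_e^{(w)}\to1/2$ as $T\to\infty$.

**Definition 2.** (Reliability) A target is *traced* if Bob names its output. Let $\mathbb P_f$ be the probability that a uniformly chosen target is not traced. A scheme is *reliable* if $\mathbb P_f\to0$.

**Definition 3.** (Exponents) The rates $\lambda,\mu$ are fixed, while $m,M,p,N_0$ depend on $T$. We assume the finite limits
$$
\frac{\log m}{T}\to R\ge0,\qquad \frac{\log M}{T}\to\xi>0,\qquad \frac{\log(1+N)}{T}\to\beta\ge0 .
$$
Logarithms are natural. A single target corresponds to $R=0$.

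For $r\ge0$, define
$$
C(r)=r\log\frac{\mu}{r},\qquad D(r)=r\log\frac r\lambda-r+\lambda,\qquad G(r)=C(r)+D(r)=\lambda+r\log\frac{\mu}{e\lambda}.
$$
The function $D$ decreases from $\lambda$ to $0$ on $[0,\lambda]$. For $r\le\lambda$, Chernoff's bound shows that a Poisson flow of rate $\lambda$ has at most $rT$ packets with probability at most $e^{-D(r)T}$. Our results depend on the sign of
$$
F=\max_{0\le r\le\lambda}\ \min\{\,C(r)-R,\ \ \xi-D(r)-2R,\ \ G(r)-\beta\,\}. \tag{1}
$$

### C. Known Properties of the Queue

Densities of flows are taken with respect to Lebesgue measure on each set $\{0<t_1<\dots<t_k<T\}$, with unit mass on the empty flow. A Poisson flow of rate $\lambda$ has density $P(y)=\lambda^ke^{-\lambda T}$, where $k=y(T)$.

A queue can be driven by a Poisson clock $\sigma$ of rate $\mu$, each tick of which removes a packet if one is present. Then
$$
y(t)=\sigma(t)-\sup_{s\le t}\,[\sigma(s)-q-x(s)]^+ . \tag{2}
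$$
Thus $y\le\sigma$, and delaying the input can only decrease $y$.

Given $x$ and $q$, the output has density [18], [8, Eq. (4)]
$$
W_q(y|x)=\mu^ke^{-\mu B}\,\mathbf 1\{y\le q+x\}, \tag{3}
$$
where the busy time $B$ is the length of $\{t:y(t)<q+x(t)\}$. We write $W(y|x)$ for the average of (3) over $q$.

A stationary $M/M/1$ queue is reversible, and its output is Poisson with the input rate (Burke's theorem) [19, Ch. 2]. Let $\hat x$ denote the flow obtained by moving each point $t$ of $x$ to $T-t$. Reversibility says that $(x,y)$ and $(\hat y,\hat x)$ have the same law when $x$ is Poisson with rate $\lambda$. Hence
$$
P(x)\,W(y|x)=P(y)\,W(\hat x|\hat y)\quad\text{almost everywhere.} \tag{4}
$$

## III. Achievability: Alice Slows the Targets

Alice sends each target at a rate $r<\lambda$. On a single link this would be conspicuous. Among $M$ links, however, about $Me^{-D(r)T}$ flows are this slow by chance, and the targets can hide in the fluctuations of that number.

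**Theorem 1.** *If $F>0$, there is an invisible and reliable scheme in which Alice acts causally and ignores the non-targets.*

**Proof. Construction:** By continuity, there is an $r\in(0,\lambda)$ with
$$
R<C(r),\qquad 2R+D(r)<\xi,\qquad \beta<C(r)+D(r). \tag{5}
$$
Let $t_0=T^{3/4}$. The key holds one independent codeword for each target. A codeword $c$ is a Poisson process of rate $r$ on $(t_0,T]$, conditioned on
$$
|c(t)-r(t-t_0)|\le T^{2/3}\quad\text{for all } t\in[t_0,T]. \tag{6}
$$
By Kolmogorov's maximal inequality, the conditioning event has probability $1-o(1)$.

Alice holds all packets of a target until $t_0$, and then releases one packet at each point of its codeword. If the buffer is empty at $t_0$ or just after a release, she *gives up* on that target and forwards its later packets without delay.

Fix a small $\delta\in(0,\lambda-r)$. For an observed flow $y$, put $y^*(t)=y(t)-y(t_0)$ on $(t_0,T]$. We say that $y$ *matches* $c$ if

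1. $|y^*(T)-rT|\le\delta T$;
2. $y^*(t)\le c(t)$ for all $t\in(t_0,T]$;
3. the length $B$ of $\{t\in(t_0,T]:y^*(t)<c(t)\}$ is at most $(r/\mu+\delta)T$.

For each target, Bob names a flow that matches its codeword, or an arbitrary flow if none does.

**Analysis:** (*Invisibility*) Let $\ell$ be the likelihood ratio, with respect to $P$, of the flow released on one target link, averaged over the codeword. Appendix A shows that
$$
\ell\le\Lambda,\qquad\text{where }\ \Lambda=e^{D(r)T+O(t_0)}. \tag{7}
$$
Willie's likelihood ratio is the average of $\prod_{i\in S}\ell(x_i)$ over $S$. Let $S'$ be an independent copy of $S$. Under $H_0$ we have $\mathbb E\ell=1$ and $\mathbb E\ell^2\le\Lambda$. The second moment of Willie's ratio is therefore at most
$$
\mathbb E\,\Lambda^{|S\cap S'|}\le\mathbb E\sum_{J\subseteq S\cap S'}\Lambda^{|J|}\le\sum_{g=0}^m\binom mg\Big(\frac{m\Lambda}{M}\Big)^g\le e^{m^2\Lambda/M}.
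$$
The Cauchy–Schwarz inequality gives
$$
\mathbb P_e^{(w)}\ge\tfrac12-\tfrac14\sqrt{e^{m^2\Lambda/M}-1}.
$$
This tends to $1/2$ by the second inequality in (5).

(*Reliability*) Fix a target, with arrivals $a$ and codeword $c$. Alice gives up only if $a(t)\le c(t)$ for some $t\ge t_0$. With probability $1-o(1)$ we have $a(t)\ge\lambda t-T^{2/3}$ for all $t$. Since $(\lambda-r)t_0>2T^{2/3}$ for large $T$, (6) shows that she then never gives up.

With probability $1-o(1)$ the queue is empty at $t_0$. The law of $c$ is within $o(1)$ in total variation of that of a Poisson process of rate $r$. For such an input, the fraction of time the queue is busy tends to $r/\mu$ in probability, and the content at time $T$ is tight. So the target's own output matches $c$ with probability $1-o(1)$.

Now fix a flow $y$ that satisfies condition 1, and let $k=y^*(T)$. Consider a stationary $M/M/1$ queue on $(t_0,T]$ with arrival rate $r$ and service rate $\mu$. It starts empty with probability $1-r/\mu$, and its output has density $r^ke^{-r(T-t_0)}$. By (3), for an unconditioned Poisson codeword and almost every $y$,
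$$
(1-r/\mu)\,\mu^k\,\mathbb E\big[e^{-\mu B}\mathbf 1\{y^*\le c\}\big]\le r^ke^{-r(T-t_0)}.
$$
For large $T$, conditioning on (6) at most doubles probabilities. Using condition 3 and $k\ge(r-\delta)T$, we obtain
$$
\mathbb P(y\text{ matches }c)\le\frac{2}{1-r/\mu}\Big(\frac r\mu\Big)^k e^{\mu\delta T+rt_0}\le e^{-(C(r)-O(\delta))T}. \tag{8}
$$

Every other observed flow has a density and is independent of $c$. Those that are not targets are Poisson with rate $\lambda$, so each satisfies condition 1 with probability at most $e^{-(D(r+\delta)-o(1))T}$. The union bound gives
$$
\mathbb P_f\le o(1)+\big(m+Ne^{-D(r)T}\big)e^{-(C(r)-O(\delta))T}.
$$
For small $\delta$, this tends to zero by the first and third inequalities in (5). ∎

## IV. Converse: Arbitrary Schemes

**Theorem 2.** *Suppose that $F<0$, and that either $p\le1-1/T$ or Alice ignores the non-targets. Then*
$$
\mathbb P_f\ge2\,\mathbb P_e^{(w)}-o(1).
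$$
*In particular, if the scheme is invisible, then $\mathbb P_f\to1$.*

The proof uses three facts, which are proved in Appendices B to D. The first limits the evidence that one output can carry.

**Fact 1.** *Call $y$ typical for $x$ if $W(y|x)\le(\mu/e)^ke^{2T^{2/3}}$, where $k=y(T)$. The output is typical with probability $1-o(1)$, uniformly in the input $x$.*

The function $Q_0(y)=k!/\big(T^k(k+1)(k+2)\big)$ is a probability density. Since $k!\ge(k/e)^k$, a typical $y$ satisfies both
$$
W(y|x)\le(k+1)(k+2)\,e^{C(k/T)T+2T^{2/3}}Q_0(y) \tag{9}
$$
and
$$
W(y|x)\le e^{G(k/T)T+2T^{2/3}}P(y). \tag{10}
$$

The second fact says that an output with little evidence could have come from many different Poisson inputs.

**Fact 2.** *Fix $\gamma,\delta>0$, and let $\widetilde W(y|x)=\min\{W(y|x),e^{\gamma T}P(y)\}$. Let $\mathcal A$ be the set of flows $y$ with $G(y(T)/T)\le\gamma-\delta$ and $y(t)\le\mu t+T^{2/3}$ for all $t$. For all large $T$ and almost every $y\in\mathcal A$,*
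$$
\int P(x)\,\widetilde W(y|x)\,dx\ge P(y)/2 .
$$

The third fact gives three situations in which every decoder fails. Let $L$ be a uniformly chosen target, let $W_j=W(\cdot|x_j)$, and let $V$ be the set of non-targets that Bob does not observe.

**Fact 3.** *Condition on $S$, the key and $x_1,\dots,x_M$. For every naming rule and every $\theta\in(0,1)$:*

*(a) for every probability density $Q$,*
$$\mathbb P\big(L\text{ is traced},\ W_L(y_L)\le\theta\,m\,Q(y_L)\big)\le9\theta^{1/3};$$

*(b)*
$$\mathbb P\big(L\text{ is traced},\ W_L(y_L)\le\theta N_0P(y_L)\big)\le\theta;$$

*(c) if $p<1$,*
$$\mathbb P\Big(L\text{ is traced},\ W_L(y_L)\le\frac{\theta p}{1-p}\sum_{j\in V}W_j(y_L)\Big)\le\theta .$$

**Proof of Theorem 2.** Write $\mathbb P_0$ and $\mathbb P_1$ for probabilities under the two hypotheses. Willie can simulate the queues. Hence every event $\mathcal E$ determined by $(x_i,y_i)_{i\le M}$ satisfies
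$$
\mathbb P_1(\mathcal E)\le\mathbb P_0(\mathcal E)+1-2\mathbb P_e^{(w)}.
$$
It suffices to find such an event, which we call an *alarm*, with
$$
\mathbb P_0(\mathcal E)\to0\qquad\text{and}\qquad\mathbb P_1(L\text{ is traced},\ \mathcal E^c)\to0. \tag{11}
$$

**Case 1: $2R>\xi$.** We use a time-integrated form of the bound on covert buffering in [16, Lemma 1]. The sum $\sum_i\int_0^Ta_i(t)\,dt$ has mean $M\lambda T^2/2$ and variance $M\lambda T^3/3$. Take the alarm
$$
\mathcal E=\Big\{\sum_i\int_0^Tx_i(t)\,dt<M\lambda T^2/2-T^2\sqrt M\Big\}.
$$
Chebyshev's inequality gives $\mathbb P_0(\mathcal E)\to0$. It also shows that, outside $\mathcal E$ and an event of probability $o(1)$, Alice's total delay satisfies
$$
\Delta:=\sum_i\int_0^T\big(a_i(t)-x_i(t)\big)\,dt\le2T^2\sqrt M .
$$

In (3), an output that is feasible for $x_i$ is also feasible for $a_i$. Replacing $x_i$ by $a_i$ increases its busy time by at most $\int_0^T(a_i-x_i)\,dt$. Therefore
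$$
\prod_iW(y_i|x_i)\le e^{\mu\Delta}\prod_iW(y_i|a_i). \tag{12}
$$
If the queues were fed with the flows $a_i$, the outputs would be i.i.d. and independent of $S$ and the key. A given set of $g$ targets would then all be traced with probability at most $(m-g)!/m!$. Summing over the $\binom mg$ sets and using (12),
$$
\mathbb P_1\big(\text{at least $g$ targets are traced},\ \Delta\le2T^2\sqrt M\big)\le e^{2\mu T^2\sqrt M}/g!.
$$
For $g=\lceil m/T\rceil$ the right side tends to zero, because $R>\xi/2$. This proves (11).

**Case 2: $2R\le\xi$.** The set of $r\in[0,\lambda]$ with $\xi-D(r)-2R\le F$ is either empty or an interval $[0,r_0]$ with $r_0<\lambda$. By (1), every other $r\in[0,\lambda]$ has $C(r)\le R+F$ or $G(r)\le\beta+F$. By continuity at $\lambda$, we can fix $\delta\in(0,\mu-\lambda)$ such that every $r\in[0,\lambda+\delta]$ satisfies at least one of
$$
\text{(i) } r\le r_0,\qquad\text{(ii) } C(r)\le R-4\delta,\qquad\text{(iii) } G(r)\le\beta-4\delta .
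$$
Alternative (i) is omitted if the set above is empty.

Let $y_i^0$ be the output that $a_i$ would produce with the same initial content and service clock. These flows are i.i.d. Poisson with rate $\lambda$, they are independent of $L$, and $y_i\le y_i^0$ by (2). Put $r_L=y_L(T)/T$. By (2) and Fact 1, with probability $1-o(1)$,
$$
r_L\le\lambda+\delta,\qquad y_L(t)\le\mu t+T^{2/3}\ \text{ for all }t,\qquad y_L\text{ is typical for }x_L .
$$
We work on this event and treat the three alternatives for $r_L$ in turn. The alarm is the union of the events $\mathcal E_1$ and $\mathcal E_2$ below, each omitted when it is not needed.

(*Slow targets*) Let $\pi_0=\mathbb P(y_1^0(T)\le r_0T)$, so that $\pi_0\le e^{-D(r_0)T}$. Let $n$ count the links with $y_i(T)\le r_0T$, and let $n^0$ count those with $y_i^0(T)\le r_0T$. Define
$$
\mathcal E_1=\{n>M\pi_0+T\sqrt{M\pi_0}\}.
$$
Chebyshev's inequality gives $\mathbb P_0(\mathcal E_1)\le T^{-2}$ and $\mathbb P_1(n^0<M\pi_0-T\sqrt{M\pi_0})\le T^{-2}$.

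Every link counted by $n^0$ is also counted by $n$. Outside the two events just bounded, at most $2T\sqrt{M\pi_0}$ links are counted by $n$ alone. Hence
$$
\mathbb P_1(r_L\le r_0,\ \mathcal E_1^c)\le\pi_0+T^{-2}+2T\sqrt{M\pi_0}/m .
$$
This tends to zero because $r_0<\lambda$ and $\xi-D(r_0)<2R$.

(*Targets confused with each other*) If $r_L$ satisfies (ii), then (9) gives $W_L(y_L)\le e^{-\delta T}mQ_0(y_L)$ for large $T$. By Fact 3(a), the probability that this occurs and $L$ is traced tends to zero.

(*Targets lost in the crowd*) Suppose that $r_L$ satisfies (iii). Since $G>0$ on $[0,\mu]$, this requires $\beta>4\delta$. Apply Fact 2 with $\gamma=\beta-3\delta$. For large $T$, (10) and the definition of $\beta$ give
$$
y_L\in\mathcal A,\qquad W_L(y_L)\le e^{\gamma T}P(y_L),\qquad\max\{N_0,pM\}\ge20\,e^{(\gamma+2\delta)T}. \tag{13}
$$

If $N_0\ge pM$, Fact 3(b) with $\theta=e^{-\delta T}$ finishes the proof. So assume $pM>N_0$.

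Suppose first that Alice ignores the non-targets. Their outputs are then i.i.d. with density $P$ and independent of the key and of the targets' flows. Since $m=o(M)$, at least $pM/2$ of them are observed with probability $1-o(1)$. We count them as outside flows, do not condition on their inputs, and again apply Fact 3(b).

It remains to treat a general Alice when $p\le1-1/T$. Call link $i$ *isolated* if
$$
y_i\in\mathcal A\qquad\text{and}\qquad\sum_{j\ne i}\widetilde W(y_i|x_j)<MP(y_i)/5 .
$$
Let $\mathcal E_2$ be the event that some link is isolated.

Under $H_0$ and given $y_i\in\mathcal A$, the $M-1$ summands are i.i.d. They lie in $[0,e^{\gamma T}P(y_i)]$ and have mean at least $P(y_i)/2$ by Fact 2. As in high-probability soft covering [17], the multiplicative Chernoff bound gives a doubly exponential estimate:
$$
\mathbb P_0(\mathcal E_2)\le M\exp\big(-(M-1)e^{-\gamma T}/16\big)\le M\exp\big(-e^{2\delta T}\big)\to0 .
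$$

Outside $\mathcal E_2$, link $L$ is not isolated. So either the other targets or the non-targets contribute at least $MP(y_L)/10$ to its sum.

If the targets do, let $Q_1=m^{-1}\sum_{j\in S}W_j$. By (13),
$$
mQ_1(y_L)\ge MP(y_L)/10\ge e^{\delta T}W_L(y_L),
$$
and Fact 3(a) applies with $\theta=e^{-\delta T}$.

If the non-targets do, call their contribution $\Sigma$. Given $S$ and all inputs and outputs, each non-target lies in $V$ independently with probability $1-p\ge1/T$. The part of $\Sigma$ that comes from $V$ therefore has mean $(1-p)\Sigma$ and variance at most $(1-p)e^{\gamma T}P(y_L)\Sigma$. It falls below half its mean with probability at most $40Te^{\gamma T}/M$, which tends to zero. When it does not, (13) gives
$$
\frac p{1-p}\sum_{j\in V}W_j(y_L)\ge\frac{pMP(y_L)}{20}\ge e^{\delta T}W_L(y_L),
$$
and Fact 3(c) applies with $\theta=e^{-\delta T}$. This proves (11). ∎

## V. The Number of Traceable Targets in Two Scenarios

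We call $R^*$ the *optimal exponent* if an invisible and reliable scheme exists whenever $R<R^*$, and every invisible scheme has $\mathbb P_f\to1$ whenever $R>R^*$.

### A. Scenario 1: Bob Observes Only the Targets

This is the situation of [1, Theorem 2], where the exponent $\min\{\xi/2,C(\lambda)\}$ is achieved.

**Theorem 3.1.** *Let $p=N_0=0$. If $\lambda\le\mu/e$, then $R^*=\min\{\xi/2,C(\lambda)\}$. If $\lambda>\mu/e$, put $\xi_1=\lambda+(\mu/e)\log(\mu/\lambda)$. Then*
$$
R^*=\begin{cases}\xi/2,&\xi\le2C(\lambda),\\ C(r),&2C(\lambda)<\xi<\xi_1,\\ \mu/e,&\xi\ge\xi_1,\end{cases}
$$
*where $r$ is the unique solution of $2C(r)+D(r)=\xi$ in $(\mu/e,\lambda)$.*

**Proof.** Here $\beta=0$ and $G>0$ on $[0,\lambda]$. Theorems 1 and 2 therefore give
$$
R^*=\max_{0\le r\le\lambda}\min\{C(r),\,(\xi-D(r))/2\}.
$$
The second term increases on $[0,\lambda]$. The first increases up to $\mu/e$ and decreases afterwards. If $\lambda\le\mu/e$, the maximum is at $r=\lambda$. Otherwise it lies in $[\mu/e,\lambda]$, at the point where the two terms cross or at an endpoint if they do not cross. Finally, $2C(\mu/e)+D(\mu/e)=\xi_1$. ∎

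### B. Scenario 2: Bob Observes Almost the Whole Network

**Theorem 3.2.** *Let $N_0=0$, $p\le1-1/T$ and $\log p=o(T)$; for example, $p=1-1/T$.*

*(a) If $\xi<C(\lambda)$, then $R^*=\xi/2$.*

*(b) If $C(\lambda)\le\xi<\lambda$, which requires $\lambda>\mu/e$, then*
$$
R^*=\frac{r_\xi}{2}\log\frac{\mu}{r_\xi},\qquad\text{where }\ r_\xi=\frac{\lambda-\xi}{1-\log(\mu/\lambda)} .
$$

*(c) If $\xi>\max\{\lambda,C(\lambda)\}$, every invisible scheme has $\mathbb P_f\to1$, even for a single target.*

*The same statements hold for $p=1$ among schemes that ignore the non-targets.*

**Proof.** Here $\beta=\xi$. For (a), $r=\lambda$ satisfies (5) when $R<\xi/2$, and $F\le\xi-2R<0$ when $R>\xi/2$.

For (b), $G$ is strictly decreasing and $G(r_\xi)=\xi$, so $\xi-D(r_\xi)=C(r_\xi)$. If $2R<C(r_\xi)$, any $r$ slightly below $r_\xi$ satisfies (5). If $2R>C(r_\xi)$, the second term in (1) is negative for $r\le r_\xi$ and the third is negative for $r>r_\xi$. Hence $F<0$.

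For (c), $G$ is affine, so its maximum on $[0,\lambda]$ is $\max\{G(0),G(\lambda)\}=\max\{\lambda,C(\lambda)\}$. Hence $F<0$ for every $R\ge0$. ∎

In case (b), $r_\xi$ decreases from $\lambda$ to $0$ as $\xi$ grows. The exponent rises to $\mu/(2e)$ at $r_\xi=\mu/e$, and then falls to zero as $\xi\to\lambda$.

## VI. Extension to Shared Queues in Tandem

Replace each queue by a route of $K$ FIFO exponential queues, where $K$ is fixed. Queue $h$ has service rate $\mu_h$. It also serves an independent Poisson interfering flow of rate $\lambda_h'<\mu_h-\lambda$, which leaves after that queue. The routes are independent and identical, and they start in equilibrium. The case $K=1$ is Setting 1 of [1] with identical queues. For $0<r\le\lambda$, define
$$
u(r)=1-\prod_{h=1}^K\Big(1-\frac{r}{\mu_h-\lambda_h'}\Big),\qquad C_K(r)=r\log\frac1{u(r)}>0 .
$$
For $K=1$, $C_K$ is the rate obtained by Liu and Srikant [20].

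**Theorem 4.** *(a) If (5) holds with $C_K$ in place of $C$ for some $r\in(0,\lambda)$, there is an invisible and reliable scheme. In particular, if $\beta=\xi<\lambda$, there is one for all sufficiently small $R\ge0$.*

*(b) If $\mu_1\le e\lambda$, $\beta>\lambda$ and $p\le1-1/T$, every scheme has $\mathbb P_f\ge2\mathbb P_e^{(w)}-o(1)$.*

**Proof. Construction:** Use the scheme of Theorem 1, with $\mu$ replaced by $r/u(r)$ in the matching rule.

**Analysis:** (*Invisibility*) The argument of Theorem 1 does not involve the network.

(*Reliability*) We use the product-form theorem for such routes [19, Ch. 3]. Suppose the flow under study is Poisson with rate $r\le\lambda$. In equilibrium the states of the queues are independent, and the flow leaves as a Poisson process. Queue $h$ holds none of its packets with probability $1-r/(\mu_h-\lambda_h')$.

In particular, non-targets leave as Poisson flows of rate $\lambda$. Bound (8) concerns only the codeword and holds with any number greater than $r$ in place of $\mu$. It now has exponent $C_K(r)$.

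At time $t_0$ a target's route contains none of its packets with probability $1-o(1)$, and the state of the route is tight. By the ergodic theorem, the fraction of $(t_0,T]$ during which the route contains a packet of the target tends to $u(r)$ in probability. The content at time $T$ is tight. Thus the true output matches with probability $1-o(1)$, and the union bound of Theorem 1 applies.

If $\beta=\xi<\lambda$, let $r_1\in(0,\lambda)$ solve $D(r_1)=\xi$. Any $r$ slightly above $r_1$ has $D(r)<\xi<C_K(r)+D(r)$. This completes (a).

(*Converse*) Give Bob the outputs of the first queues. He can simulate the remaining queues, so we may take $K=1$.

Fact 1 holds for a shared queue with $\mu=\mu_1$. In its proof, we condition also on the classes of the initial packets and on the arrival and service times of the interfering packets. We let $B$ be the time spent serving the flow under study. The conditional density is again $\mu^ke^{-\mu B}$ on its support, and $\mu B$ is again the compensator of $k$.

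Identity (4) also holds. The queue with its classes erased is reversible, reversal preserves the FIFO pairing of arrivals with departures, and the classes of the packets are i.i.d.

Since $\mu_1\le e\lambda$, we have $G(r)\le\lambda$ for all $r\ge0$. The packet count therefore plays no role in Appendix C, and Fact 2 holds for $\gamma\ge\lambda+\delta$ with $\mathcal A$ equal to the set of all flows. Take $\delta=(\beta-\lambda)/4$ and $\gamma=\beta-3\delta$. Then (13) holds whenever $y_L$ is typical. The step *Targets lost in the crowd* uses nothing else about the queue, and it proves (b). ∎

## VII. Discussion

### A. Source of the Gain

The three terms in (1) are three separate requirements. Bob must tell the targets apart, which needs $R<C(r)$. The number of targets must stay below the standard deviation of the number of naturally slow flows, which needs $2R<\xi-D(r)$. Finally, Bob must reject his crowd. A false match has to be slow and also has to fit the codeword, which gives $\beta<D(r)+C(r)$.

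Slowness is visible to both Willie and Bob, but only Bob can use the codeword. For a single target, any positive $C(r)$ therefore leaves room between them. This is why no fixed route in Theorem 4 brings the threshold below $\lambda$.

### B. Time Needed to Trace a Target

The results can be read as bounds on the observation time. Under the assumptions of Theorem 3.2, the threshold for tracing one target among $M$ flows is
$$
T\sim\frac{\log M}{\max\{\lambda,\lambda\log(\mu/\lambda)\}} .
$$
At loads above $1/e$, this amounts to about $\log M$ packets per flow.

The gain is largest in heavy traffic. Take $\lambda=5.485$ and $\mu=5.5$, the packet rate and effective service rate in the decoding experiment of [1]. Then $C(\lambda)\approx0.015$. In comparison, the ceiling in Theorem 3.1 is $\mu/e\approx2.02$, and the threshold in Theorem 3.2 is $5.485$.

### C. Delay Performance

Our scheme ends with about $(\lambda-r)T$ packets of each target in Alice's buffer. If Willie keeps watching after $T$, she can release one packet at each later arrival. He then sees a fresh Poisson process and learns nothing more.

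A backlog of this order is necessary for the gain. Suppose that a target delivers $(\lambda-o(1))T$ packets with probability tending to one. Then only values of $r_L$ near $\lambda$ occur in the proof of Theorem 2. Under the proviso of that theorem, an invisible and reliable scheme must have $R\le\min\{\xi/2,C(\lambda)\}$ and $\beta\le C(\lambda)$.

## VIII. Future Work

We have not settled the boundary $F=0$. We have also not proved the converse for $p>1-1/T$ when Alice reads or delays the non-targets. The proof uses flows that Bob misses, and without them he might be able to identify a target by elimination. For shared queues, the full region remains open. It would also be interesting to let Alice choose her targets after seeing the traffic.

## IX. Conclusion

The flows that conceal Alice from Willie also conceal her targets from Bob. For Poisson flows and identical stationary $M/M/1$ queues, the sign of (1) decides whether invisible tracing is possible, subject to the proviso in Theorem 2. When Bob sees almost the whole network, the critical crowd has exponent $\max\{\lambda,\lambda\log(\mu/\lambda)\}$. Once the load exceeds $1/e$, further congestion does not lower this exponent.

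## Appendix

### A. Proof of (7)

Let $c_1<c_2<\dots$ be the points of the codeword, and put $c_0=t_0$. When $c_j$ exists, let $Z_j$ consist of $c_1,\dots,c_j$ followed by the arrivals after $c_j$. The released flow always equals $c$ or one of the flows $Z_j$. By (6), there are at most $rT+T^{2/3}+2$ such possibilities. The law of the released flow is thus at most the sum of their laws, which may be defective.

The arrivals are independent of $c$, so after $s=c_j$ the flow $Z_j$ is Poisson with rate $\lambda$. Its likelihood ratio with respect to $P$ is at most
$$
2\,\frac{r^je^{-r(s-t_0)}}{\lambda^je^{-\lambda s}}\;\mathbf 1\{j\ge r(s-t_0)-T^{2/3}\}.
$$
The factor $2$ and the indicator come from the conditioning (6). Since $r<\lambda$, this is at most
$$
e^{D(r)s+O(t_0)}\le e^{D(r)T+O(t_0)}.
$$
The same bound holds for $c$ itself, with $s=T$ and $j=c(T)$. Summing the $O(T)$ terms proves (7). ∎

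### B. Proof of Fact 1

Given $x$ and $q$, departures have intensity $\mu$ while the server is busy and zero otherwise. Hence $k-\mu B$ has mean zero and variance $\mathbb E[\mu B]\le\mu T$. By Chebyshev's inequality and (3),
$$
W_q(y|x)\le(\mu/e)^ke^{T^{2/3}}
$$
except with probability at most $\mu T^{-1/3}$.

Also $\mathbb E[W(y|x)/W_q(y|x)]\le1$. By Markov's inequality, $W(y|x)\le e^{T^{2/3}}W_q(y|x)$ except with probability at most $e^{-T^{2/3}}$. ∎

### C. Proof of Fact 2

Fix $y\in\mathcal A$ with $k$ packets. Feed $\hat y$ into a queue with the equilibrium initial content, call the output $z$, and let $n=z(T)$. By (4), for almost every $y$,
$$
\int P(x)\widetilde W(y|x)\,dx\ \ge\ P(y)\,\mathbb P\big(W(z|\hat y)\le e^{\gamma T}P(z)\big). \tag{14}
$$
We first show that $n$ is close to $k$. With probability $1-o(1)$, uniformly in $y$, we have $q\le T^{2/3}$ and
$$
\sigma(T)-\sigma(s)\ge\mu(T-s)-T^{2/3}\quad\text{for all }s\le T .
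$$
Since $y\in\mathcal A$, we also have $k\le\mu T+T^{2/3}$ and
$$
\hat y(s)\ge k-y(T-s)\ge k-\mu(T-s)-T^{2/3}.
$$
Formula (2) now gives
$$
n=\min\Big\{\sigma(T),\ \inf_{s\le T}\big[q+\hat y(s)+\sigma(T)-\sigma(s)\big]\Big\}\ge k-2T^{2/3},
$$
while $n\le k+q\le k+T^{2/3}$.

As $G$ is affine, $G(n/T)\le\gamma-\delta+O(T^{-1/3})$. Apply Fact 1 and (10) to the input $\hat y$. They show that the probability in (14) tends to one, uniformly in $y\in\mathcal A$. ∎

### D. Proof of Fact 3

Under the conditioning, the outputs are independent with densities $W_j$, and they are independent of $V$.

(a) Call a target $j$ *counted* if it is traced and $W_j(y_j)\le\theta mQ(y_j)$. Fix a set $J$ of $g$ targets, and replace their output densities by $Q$. On the event that all of $J$ is counted, the original joint density is at most $(\theta m)^g$ times the new one. Under the new density the outputs in $J$ are exchangeable, so all of $J$ is traced with probability at most $1/g!$.

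We may assume $e^2\theta^{1/3}\le1$, since otherwise the claim is trivial. For $g=\lceil\theta^{1/3}m\rceil$, the probability that at least $g$ targets are counted is at most
$$
\binom mg\frac{(\theta m)^g}{g!}\le\Big(\frac{e^2\theta m^2}{g^2}\Big)^g\le e^2\theta^{1/3}.
$$
The expected fraction of counted targets is therefore at most $(1+e^2)\theta^{1/3}\le9\theta^{1/3}$.

(b) Fix $L$. On the stated event, replacing $W_L$ by $P$ costs a factor of at most $\theta N_0$. After the replacement, $y_L$ is exchangeable with the $N_0$ outside flows, so Bob names it with probability at most $1/(N_0+1)$.

(c) Fix $L$, and let $\mathcal Y$ be the family of observed flows other than $y_L$. Suppose Bob is shown $\mathcal Y$ and one further flow $y$ in random order. Let $f(\mathcal Y,y)$ be the probability that he names the further flow as target $L$.

For a non-target $j$, let $\mathcal Y^{-j}$ be $\mathcal Y$ with $y_j$ removed if it is present. This family is independent of $y_j$ and of whether $j\in V$. Shown $\mathcal Y$ alone, Bob names at most one of its members as $L$. Summing over the non-targets $j$,
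$$
1\ge\mathbb E\sum_{j\notin V}f(\mathcal Y^{-j},y_j)=\sum_jp\int W_j(y)\,\mathbb E f(\mathcal Y^{-j},y)\,dy .
$$
When $j\in V$ we have $\mathcal Y=\mathcal Y^{-j}$. Hence
$$
\mathbb E\big[\mathbf 1\{j\in V\}f(\mathcal Y,y)\big]=(1-p)\,\mathbb Ef(\mathcal Y^{-j},y).
$$
With $\psi(y)=\frac p{1-p}\sum_{j\in V}W_j(y)$, the last two displays give $\mathbb E\int\psi(y)f(\mathcal Y,y)\,dy\le1$. The probability in (c) equals
$$
\mathbb E\int W_L(y)\,\mathbf 1\{W_L(y)\le\theta\psi(y)\}\,f(\mathcal Y,y)\,dy,
$$
which is therefore at most $\theta$. ∎
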